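\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ld}[1]{\mathsf{#1}}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\perr}{\prob_{\mathrm{e}}}
\newcommand{\Ash}{A_{\mathrm{Sh}}}

\begin{document}
\title{An Area Theorem and the High-Rate Gap to Capacity for the Min-Sum Decoder on the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattad, Rathi and Urbanke optimized LDPC ensembles for min-sum (MS) decoding on the binary-input AWGN channel, found a gap to capacity, and asked whether it is inherent and how to explain it. We determine the inherent gap exactly in the high-rate limit. Performance is measured by density evolution. We optimize over all Tanner graphs without punctured bits, including irregular, protograph and spatially coupled ones, and over all schedules fixed in advance.

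As the signal-to-noise ratio grows, the least redundancy $1-R$ at which MS decoding succeeds is asymptotic to $\kappa(1-C)$, where $C$ is the capacity and
\[
\frac1\kappa=\frac{\pi}{2\ln 2}\,\max_{z>0}\int_0^\infty\left(e^{-z\sinh u}-e^{-z\cosh u}\right)du,\qquad \kappa\approx1.284 .
\]
Equivalently, as the rate tends to one, MS decoding costs an extra energy of $N_0\ln\kappa\approx N_0/4$ per bit.

The constant comes from an area theorem, which we also prove for two modified decoders. If check outputs are divided by a constant $\alpha>1$ and the average bit degree is subexponential in the signal-to-noise ratio, it gives, for example, $\kappa\approx1.126$ at $\alpha=1.25$. If check outputs pass through arbitrary odd, magnitude-nonincreasing functions that may depend on the edge and the iteration, the optimum is $\kappa\approx1.020$, with no restriction on the degrees.
\end{abstract}

\section{Introduction}
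The min-sum (MS) decoder \cite{Wiberg} replaces the check node rule of belief propagation (BP) by a product of signs and a minimum of magnitudes. It and its variants are the usual choice in hardware. Under BP, LDPC codes achieve the capacity of every binary-input memoryless symmetric channel \cite{KRU}. How much of the capacity remains under MS, if the code is designed for that decoder?

Bhattad, Rathi and Urbanke \cite{BRU} studied this question numerically on the AWGN channel. At rate $0.9$ their best ensemble was $0.4$ dB from the Shannon limit. The gap fell to $0.2$ dB when the check outputs were divided by $1.25$, a modification taken from \cite{Chen}. They left open whether the search or the decoder is responsible, and in the latter case they asked for an information-theoretic explanation. The obstacle is that MS densities are not symmetric. Monotonicity under degradation and the area theorems \cite{AKtB,MMRU}, on which the theory of BP rests, are therefore unavailable.

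We answer both questions at high rates. The decoder is responsible, and its loss is a ratio of two areas. The starting point is the Bhattacharyya functional, which \cite{BRU} applied to nonsymmetric densities to prove stability. At high signal-to-noise ratio (SNR) the channel density near the origin is almost an exponential, and convolving this exponential with any density only multiplies it by that functional. A check node is thus described by a number $z$, its \emph{load}, and by the functional $\phi(z)$ of its output. We show that the optimal redundancy is inversely proportional to
\[
A=\int_0^\infty(1-\phi(z))^+\,dz .
\]
Capacity corresponds to $A=2\ln2/\pi\approx0.441$, whereas MS has $A\approx0.344$. As in \cite{BRU}, success is defined by density evolution and no bits are punctured. We prove the formula for plain MS, for MS with arbitrary attenuating corrections, and, under a mild bound on the average degree, for scaled MS.

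There are two difficulties. In the converse, the graph may depend on the SNR and the number of iterations is unbounded, so we cannot assume that a scalar recursion describes the decoder. We construct instead a weighted analogue of a stopping set, which bounds the message densities from below at all times. In the direct part, $\phi$ exceeds one at large loads for plain MS, so an overloaded check is worse than no check. We add a small fraction of auxiliary nodes that keep each check nearly silent until it becomes useful.

Known upper bounds on the rate of LDPC codes, such as \cite{WS}, hold for every decoder and tend to capacity as the check degrees grow. For polar codes, \cite{CTS} gives computable upper and lower bounds on the rate under successive cancellation with the MS rule. We are not aware of an earlier exact evaluation of the best rate under MS decoding on the AWGN channel. High-rate scaling of density evolution was used in \cite{ZP} for erasure and verification decoding. It was used in \cite{JPN} for hard-decision decoding, together with spatial coupling and the redundancy ratio that we adopt. Our coupling lemma adapts the potential function and spatial integration arguments of \cite{YJNP,Wave}. Replacing the MS output by its true log-likelihood ratio was proposed in \cite{LS}.

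Section \ref{sec:prelim} fixes the model, and Section \ref{sec:area} states the area theorem. Section \ref{sec:conv} proves the converse and Section \ref{sec:opt} constructs matching ensembles. We evaluate the constants in Section \ref{sec:res} and list open questions in Section \ref{sec:concl}.

\section{Definitions and Preliminaries}
\label{sec:prelim}
We transmit $\pm1$ over the AWGN channel with noise variance $1/\gamma$ and assume the all-zero codeword. Messages are measured in \emph{half} log-likelihood ratios, so the Bhattacharyya functional of a message $X$ is $\E e^{-X}$. The channel value $L$ is Gaussian with mean and variance $\gamma$. Its density is
\[
\frac\epsilon2\,e^{x-x^2/(2\gamma)},\qquad \epsilon=\sqrt{\frac{2}{\pi\gamma}}\;e^{-\gamma/2}.
\]
If $S$ is independent of $L$, then $L+S$ has the density
\begin{equation}\label{eq:dens}
\ld a(x)=\frac\epsilon2\,e^{x}\;\E\left[e^{-S}e^{-(x-S)^2/(2\gamma)}\right].
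\end{equation}
Dominated convergence shows that, as $\gamma\to\infty$, the raw error probability is asymptotic to $\epsilon/2$ and
\begin{equation}\label{eq:shannon}
1-C(\gamma)=\E\log_2(1+e^{-2L})\sim\frac{\epsilon}{2}\int_{-\infty}^{\infty} e^x\log_2(1+e^{-2x})\,dx=\frac{\epsilon}{\Ash},\qquad \Ash=\frac{2\ln2}{\pi}.
\end{equation}

A Tanner graph has $n$ bits, all transmitted, and $m$ checks of degree at least two. Its design rate is $R=1-m/n$. We write $\partial v$ for the set of neighbors of a node $v$. A bit sends to a check its channel value plus the messages from its other checks. It is decided by the sign of the full sum. A check whose other inputs are $X_1,\dots,X_d$ sends
\[
U=g(M),\qquad M=\prod_i\sgn X_i\cdot\min_i|X_i| .
\]
We consider the following decoders.
\begin{itemize}
\item $\mathrm{MS}(\alpha)$, for $\alpha\ge1$, uses $g(x)=sx$ with $s=1/\alpha$. Plain MS is $\mathrm{MS}(1)$.
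\item Corrected MS (CMS) may use any measurable odd $g$ with $|g(x)|\le|x|$, chosen in advance for each edge and each step. This includes offsets \cite{Chen} and all attenuating look-up tables and learned check weights. For CMS we put $s=1$.
\end{itemize}
Check messages start at zero. A \emph{schedule} is a finite sequence of steps, fixed in advance, each of which recomputes some of them. The flooding schedule recomputes all of them in every step.

Let $\perr$ be the error probability, averaged over the bits, when each bit is decoded on its computation tree with independent channel values. This is density evolution on the given graph, and the messages entering a node are independent. Lifting the graph does not change $\perr$, so we may assume that there are no parallel edges. On lifts of large girth, $\perr$ is the actual bit error probability.

Call $R$ \emph{achievable} if $\perr$ can be made arbitrarily small by choosing a graph of design rate at least $R$, a schedule and, for CMS, the corrections. Let $C_{\mathcal D}(\gamma)\le C(\gamma)$ be the supremum of the achievable rates for the decoder $\mathcal D$. By convergence to the tree ensemble \cite{MCT}, $C_{\mathcal D}$ is at least the design rate of every unpunctured irregular, protograph or multi-edge type ensemble whose density evolution succeeds.

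For $\mathrm{MS}(\alpha)$ with $\alpha>1$, and only in that case, we restrict the graphs and ensembles in this definition. We fix any function $\Delta(\gamma)\to\infty$ with $\ln\Delta(\gamma)=o(\gamma)$ and require the average bit degree to be at most $\Delta(\gamma)$.

We need the standard description of the law of $M$ \cite{Anastasopoulos,Chen}. Let $X_i$ have density $\ld a_i$. For $u\ge0$ put $p_i(u)=\prob(|X_i|>u)$ and $r_i(u)=\prob(X_i>u)-\prob(X_i<-u)$. Then
\begin{equation}\label{eq:law}
\prob(|M|>u)=\prod_ip_i(u),\qquad \E[\sgn M;\,|M|>u]=\prod_ir_i(u).
\end{equation}
Let $h$ be the hazard rate of $|M|$, and let $\beta(u)=\E[\sgn M\mid |M|=u]$ be the \emph{bias}. Differentiating (\ref{eq:law}) gives
\begin{equation}\label{eq:hb}
h(u)=\sum_i\frac{\ld a_i(u)+\ld a_i(-u)}{p_i(u)},\qquad
h(u)\beta(u)=\sum_i\frac{\ld a_i(u)-\ld a_i(-u)}{p_i(u)}\prod_{j\ne i}\frac{r_j(u)}{p_j(u)} .
\end{equation}
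Moreover,
\begin{equation}\label{eq:cost}
\E[e^{-U}\mid|M|=u]=\cosh g(u)-\beta(u)\sinh g(u)\ \ge\ \sqrt{1-\beta(u)^2},
\end{equation}
with equality when $g(u)=\artanh\beta(u)$.

\section{Area Theorem and Some Properties of the Transfer Function}
\label{sec:area}
For $z>0$, let $M_z$ be the value of $M$ when the inputs are the points of a Poisson process of intensity $\frac z2e^x\,dx$. Only finitely many points are negative, and
\begin{equation}\label{eq:Mz}
\prob(|M_z|>u)=e^{-z\sinh u},\qquad \E[\sgn M_z;\,|M_z|>u]=e^{-z\cosh u}.
\end{equation}
Thus $\sinh|M_z|$ is exponential with mean $1/z$. The hazard rate of $|M_z|$ is $z\cosh u$, and the bias is
\begin{equation}\label{eq:omega}
\beta_z(u)=\omega_z(u)\tanh u,\qquad\text{where}\quad \omega_z(u)=\exp(-ze^{-u})=\E\big[\beta_z(|M_z|)\ \big|\ |M_z|>u\big].
\end{equation}
In view of (\ref{eq:cost}), define
\[
\chi_z(u)=\begin{cases}\cosh su-\beta_z(u)\sinh su&\text{for }\mathrm{MS}(\alpha),\\[2pt] \sqrt{1-\beta_z(u)^2}&\text{for CMS.}\end{cases}
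\]
The \emph{transfer function} of the decoder is $\phi(z)=\E\chi_z(|M_z|)$, with $\phi(0)=0$. Put $\bar\phi=\min(\phi,1)$ and $A=\int_0^\infty(1-\bar\phi(z))\,dz$.

\begin{theorem}\label{thm:main}
Let $\mathcal D$ be plain MS, CMS, or $\mathrm{MS}(\alpha)$ with $\alpha>1$ and average bit degree at most $\Delta(\gamma)$. Then
\[
\lim_{\gamma\to\infty}\frac{1-C_{\mathcal D}(\gamma)}{1-C(\gamma)}=\kappa,\qquad\text{where}\quad\kappa=\frac{\Ash}{A}>1 .
\]
The limit is approached arbitrarily closely under the flooding schedule by multi-edge type ensembles whose bit degrees do not depend on $\gamma$.
\end{theorem}

The proof occupies Sections \ref{sec:conv}--\ref{sec:res}. Since $E_b/N_0=\gamma/(2R)$ and $\epsilon(\gamma+2x)/\epsilon(\gamma)\to e^{-x}$, the theorem has the following consequence. As $R\to1$, the infimum of the values of $E_b/N_0$ at which $R$ is achievable exceeds the Shannon limit by $\ln\kappa+o(1)$, on the linear scale.

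Additional inputs make $|M|$ smaller, and this could conceivably help an overconfident decoder. The next lemma limits the effect. It serves as our substitute for degradation.

\begin{lemma}\label{lem:comp}
Let $z>0$ and $0<H\le\infty$. Let $T\ge0$ have hazard rate $h(u)\ge z\cosh u$ for $u<H$. Put $\tilde\chi=\chi_z$ for $\mathrm{MS}(\alpha)$, and
\[
\tilde\chi(u)=\sqrt{1-\omega_z(u)^2\big(1-ze^{-u}/h(u)\big)^2}
\]
for CMS. Then
\[
\E[\tilde\chi(T);\,T\le H]\ \ge\ \bar\phi(z)-\E[\cosh M_z;\,|M_z|>H].
\]
\end{lemma}
\begin{IEEEproof}
Redefine $h(u)=z\cosh u$ for $u\ge H$, which does not change the left side. We may then write $T=\min(T_0,T_1)$, where $T_0=|M_z|$ has hazard rate $h_0=z\cosh u$, and $T_1\le\infty$ is independent with hazard rate $h_1=h-h_0$. Since $\tilde\chi(u)\le\cosh u$ and $T\le T_0$, it suffices to show that $\E\tilde\chi(T)\ge\bar\phi(z)$.

Consider $\mathrm{MS}(\alpha)$ and condition on $T_1=t$. The case $t=\infty$ is trivial. By Lemma \ref{lem:chi} in the Appendix, $\chi_z$ is nonincreasing from any point at which it is below one. If $\chi_z(t)\ge1$, then $\chi_z\ge1$ on $[0,t]$, so $\chi_z(T)\ge1$. If $\chi_z(t)<1$, then $\chi_z(T)\ge\chi_z(T_0)$. In both cases the conditional mean is at least $\bar\phi(z)$.

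For CMS, note that $\omega_z(h-ze^{-u})=h_0\beta_z+h_1\omega_z$. The function $\sqrt{x^2-y^2}$ is superadditive on the cone $|y|\le x$, so $h\tilde\chi\ge h_0\chi_z+h_1\sqrt{1-\omega_z^2}$. Multiplying by $\prob(T>u)$ and integrating gives
\[
\E\tilde\chi(T)\ge\E[\chi_z(T_0);\,T_0<T_1]+\E\Big[\sqrt{1-\omega_z(T_1)^2};\,T_1<T_0\Big].
\]
By (\ref{eq:omega}) and Jensen's inequality, $\sqrt{1-\omega_z(t)^2}\ge\E[\chi_z(T_0)\mid T_0>t]$. So the right side is at least $\phi(z)$.
\end{IEEEproof}

\begin{lemma}\label{lem:phi}
The function $\phi$ is continuous and $\bar\phi$ is nondecreasing. For each $0<s'<s$ we have $\phi(z)=O(z^{s'})$ uniformly in $z\ge0$. As $z\to\infty$, $\phi(z)=1+O(z^{-2})$. In particular, $0<A<\infty$.
\end{lemma}
\begin{IEEEproof}
Continuity for $z>0$ follows by dominated convergence. For $z'>z$, apply Lemma \ref{lem:comp} with $T=|M_{z'}|$ and $H=\infty$. As $\omega_{z'}\le\omega_z$ and $\tanh u\le1-ze^{-u}/(z'\cosh u)$, we have $\chi_{z'}\ge\tilde\chi$. Hence $\phi(z')\ge\bar\phi(z)$.

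For all our decoders, $|\chi_z(u)-1|\le\sinh^2u+\beta_z(u)(1+\sinh u)$. We have $\E\sinh^2M_z=2/z^2$ and $\E\beta_z(|M_z|)^2\le\E\beta_z(|M_z|)=e^{-z}$. The Cauchy--Schwarz inequality gives the estimate at infinity.

Finally, $1-\beta_z(u)\le1-\tanh u+ze^{-u}$, so $\chi_z(u)\le e^{-su}+(1-\beta_z(u))\sinh u\le2e^{-su}+z/2$. Any random variable $M$ with $\prob(|M|\le u)\le ze^u$ for all $u\ge0$ satisfies
\begin{equation}\label{eq:pos}
\E e^{-s|M|}\le\int_0^\infty se^{-su}(ze^u)^{s'}du=\frac{s}{s-s'}\,z^{s'} .
\end{equation}
Applying this to $M_z$ proves the estimate near zero.
\end{IEEEproof}

\section{Upper Bound on the Rate}
\label{sec:conv}
The following theorem says that, to leading order, each check removes at most $A/2$ channel errors on average. It implies $\liminf_{\gamma\to\infty}(1-C_{\mathcal D})/\epsilon\ge1/A$.

\begin{theorem}\label{thm:conv}
Let $\mathcal D$ be as in Theorem \ref{thm:main}, including the degree bound when $\alpha>1$. For every $\delta>0$ there is a $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and all graphs, schedules and corrections,
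\[
\perr\ \ge\ \tfrac12\big[(1-\delta)\epsilon-(A+\delta)(1-R)\big].
\]
\end{theorem}

\subsection{A Single Check Node}
Fix $H\ge1$. We say that a message \emph{has weight} $w\in[0,1]$ if its density is at least $\frac\epsilon2we^x$ on $[-H,H]$. This is only a lower bound, so every message has weight zero. Inputs with weights $w_i$ are said to have \emph{load} $z=\epsilon\sum_iw_i$. By (\ref{eq:hb}) they give $h(u)\ge z\cosh u$ for $u\le H$.

\begin{lemma}\label{lem:light}
Let $0<z_0<Z$ and $\eta>0$. For every sufficiently large $H$, and then all sufficiently large $\gamma$, the following holds. If the bit-to-check messages from which $U$ is computed have load $z\in[z_0,Z]$, then
\[
\E[e^{-U};\,|U|\le H]\ge\bar\phi(z)-\eta .
\]
For $\mathrm{MS}(\alpha)$ with $\alpha>1$ we assume that there are at most $\gamma\Delta(\gamma)/\epsilon$ inputs.
\end{lemma}
\begin{IEEEproof}
Let $0\le u\le H$. Both $\prob(X_j>u)$ and $\prob(X_j<-u)$ are at least $\frac\epsilon2w_j(e^{-u}-e^{-H})$. Hence $|r_j|/p_j\le1-\epsilon w_j(e^{-u}-e^{-H})$, and for every $i$,
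\begin{equation}\label{eq:prod}
\prod_{j\ne i}\frac{|r_j(u)|}{p_j(u)}\le\min\{1,\ \omega_z(u)+\xi\},\qquad \xi=\epsilon+Ze^{-H}.
\end{equation}
We now compare $\E[e^{-U};|M|\le H]$ with $\E[\tilde\chi(|M|);|M|\le H]$.

\emph{CMS.} We have $|\ld a_i(u)-\ld a_i(-u)|\le\ld a_i(u)+\ld a_i(-u)-\epsilon w_ie^{-u}$. By (\ref{eq:hb}) and (\ref{eq:prod}), $|\beta|\le\omega_z(1-ze^{-u}/h)+\xi$. The conditional mean (\ref{eq:cost}) is therefore at least $\tilde\chi(u)-\sqrt{2\xi}$.

\emph{Plain MS.} By Lemma \ref{lem:over} in the Appendix, $|\ld a_i(u)-\ld a_i(-u)|\le(\ld a_i(u)+\ld a_i(-u))\tanh u$. Hence $|\beta|\le\beta_z+\xi$, and (\ref{eq:cost}) is at least $\chi_z(u)-\xi\sinh u$. Since $\min(|M|,H)$ is stochastically dominated by $|M_z|$, we have $\E[\sinh|M|;|M|\le H]\le1/z_0$. The loss is at most $\xi/z_0$.

\emph{Scaled MS.} Fix $\tau>0$ and write $X_i=L+S$. Given $S$, the density of $X_i$ is proportional to $e^{\theta x-x^2/(2\gamma)}$, where $\theta=1+S/\gamma$. If $|\theta|\le1+\tau$, its bias at $u$ has modulus $\tanh(|\theta|u)\le\tanh u+\tau$. If $|\theta|>1+\tau$, this conditional density is at most $\epsilon e^{-\tau\gamma}$ on $[-H,H]$ once $\gamma$ is large. Therefore
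\[
|\ld a_i(u)-\ld a_i(-u)|\le(\tanh u+\tau)(\ld a_i(u)+\ld a_i(-u))+\epsilon e^{-\tau\gamma}.
\]
As before, the first term causes a loss of at most $(\xi+\tau)/z_0$. By (\ref{eq:hb}), the second adds at most $\gamma\Delta e^{-\tau\gamma}$ to $\prob(|M|>u)h(u)|\beta(u)|$. It thus causes a loss of at most $\gamma\Delta e^{-\tau\gamma}H\sinh H$, which tends to zero.

Now use $|U|\le|M|$ and apply Lemma \ref{lem:comp} to $T=|M|$. All the error terms are small, uniformly in $z\in[z_0,Z]$, if we take $\tau$ small, then $H$ large, and then $\gamma$ large.
\end{IEEEproof}

\begin{lemma}\label{lem:heavy}
Suppose that the inputs have load $z>0$, and let $\bar U=U\,\mathbf 1\{|M|\le1\}$. Then $\prob(U\ne\bar U)\le e^{-z}$, $\E\bar U^2\le2/z^2$ and $|\E\bar U|\le e^{-z/2}$.
\end{lemma}
\begin{IEEEproof}
The first two bounds follow from $\prob(|M|>u)\le e^{-zu}$ for $u\le1$. For the third, condition on all input magnitudes. Since $g$ is odd,
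\[
|\E\bar U|\le\prod_i\int_0^\infty|\ld a_i(u)-\ld a_i(-u)|\,du\le\prod_i\big(1-\epsilon w_i(1-e^{-H})\big)\le e^{-z/2}.
\]
\end{IEEEproof}

\subsection{Weighted Stopping Sets}
\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Fix $\delta\in(0,1)$. Let $Z\ge\delta^{-2}$ be a large constant, depending only on $\delta$ as specified below, and put $\eta=\delta/Z$. Choose $z_0\in(0,1)$ with $\bar\phi(2z_0)\le\delta$. Choose $H\ge\max\{1,\ln(1/\delta)\}$ so that Lemma \ref{lem:light} holds with the parameters $z_0$, $Z$ and $\eta/2$. Define
\[
\psi(z)=\begin{cases}(\bar\phi(z)-\eta)^+,&z<Z,\\ \exp(-z^{-3/2}),&z\ge Z.\end{cases}
\]
Since $Z^{-3/2}\le\eta$, this function is nondecreasing. It is right-continuous, and $\int_0^\infty(1-\psi)\le A+3\delta$.

If $\alpha>1$, call a check \emph{exceptional} when its degree exceeds $\gamma\Delta/\epsilon$. There are at most $n\epsilon/\gamma$ such checks. For the other decoders no check is exceptional. Put $\psi_c(z)=\psi(z)\mathbf 1\{z\ge Z\}$ for exceptional checks and $\psi_c=\psi$ for all others. Let $\psi_c^{-1}(y)=\inf\{z\ge0:\psi_c(z)\ge y\}$, which is left-continuous. For large $\gamma$,
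\begin{equation}\label{eq:budget}
\sum_c\int_0^1\psi_c^{-1}=\sum_c\int_0^\infty(1-\psi_c)\le m(A+3\delta)+\delta n\epsilon .
\end{equation}

\emph{Step 1: choice of the weights.} For $y\in[0,1]^m$ write $Y_v=\prod_{c\in\partial v}y_c$. Let $y$ maximize the continuous function
\[
\Phi(y)=(1-\delta)\epsilon\sum_v(Y_v-\delta)^+-\sum_c\int_0^{y_c}\psi_c^{-1}.
\]
Let $V=\{v:Y_v>\delta\}$. Put $w_{vc}=(1-\delta)\prod_{c'\in\partial v\setminus c}y_{c'}$ for $v\in V$, and $w_{vc}=0$ otherwise. Put $z_c=\epsilon\sum_{v\in\partial c}w_{vc}$. If $y_c>0$, the left derivative of $\Phi$ in $y_c$ is $z_c-\psi_c^{-1}(y_c)$, and it must be nonnegative. Hence
\begin{equation}\label{eq:stop}
y_c\le\psi_c(z_c)\quad\text{for every check }c .
\end{equation}

\emph{Step 2: the weights persist.} We claim that at all times, for every $v\in V$ and $\mathcal C\subseteq\partial v$, the sum $L_v+\sum_{c\in\mathcal C}U_c$ has weight $(1-\delta)\prod_{c\in\mathcal C}y_c$. Here $U_c$ is the current message from $c$ to $v$. In particular, every message from $v$ to $c$ has weight $w_{vc}$.

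We use induction over the schedule. Each $U_c$ is either zero or was computed from inputs with a load in $[z_c-\epsilon,z_c]$. Call $c\in\mathcal C$ \emph{light} if $z_c<Z$, and \emph{heavy} otherwise.

For a light check, (\ref{eq:stop}) and $y_c>\delta$ show that $c$ is not exceptional, that $z_c\ge2z_0$, and that $y_c\le1-\eta$. Since $Y_v>\delta$, there are at most $N=\eta^{-1}\ln(1/\delta)$ light checks. For large $\gamma$, Lemma \ref{lem:light} and the uniform continuity of $\bar\phi$ give
\[
\E[e^{-U_c};\,|U_c|\le H]\ge\bar\phi(z_c)-\eta\ge y_c .
\]
This also holds if $U_c=0$.

For the heavy checks, (\ref{eq:stop}) and $Y_v>\delta$ give $\sum z_c^{-3/2}\le\ln(1/\delta)$. Hence $\sum z_c^{-2}\le Z^{-1/2}\ln(1/\delta)$. Each of the three quantities in Lemma \ref{lem:heavy} is at most an absolute constant times $z_c^{-2}$. By the union bound and Chebyshev's inequality, we can choose $Z$, in terms of $\delta$ alone, so that the sum of the heavy messages lies in $[-\delta/4,\delta/4]$ with probability at least $1-\delta/4$.

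By independence, $S=\sum_{c\in\mathcal C}U_c$ satisfies
\[
\E[e^{-S};\,|S|\le NH+1]\ge(1-\delta/2)\prod_{c\in\mathcal C}y_c .
\]
If $|x|\le H$ and $|S|\le NH+1$, then $e^{-(x-S)^2/(2\gamma)}\ge1-\delta/2$ for large $\gamma$. The claim now follows from (\ref{eq:dens}). None of the conditions on $\gamma$ involves the graph, the corrections or the number of steps.

\emph{Step 3: the error probability.} Take $\mathcal C=\partial v$ and integrate the density bound over $[-H,0]$. A bit $v\in V$ is in error with probability at least $\frac\epsilon2(1-\delta)^2Y_v$. Therefore
\[
\perr\ge\frac{1-\delta}{2n}\,\Phi(y)\ge\frac{1-\delta}{2n}\,\Phi(1,\dots,1)\ge\tfrac12\big[(1-4\delta)\epsilon-(A+3\delta)(1-R)\big],
\]
where the last step uses (\ref{eq:budget}). Replacing $\delta$ by $\delta/4$ completes the proof.
\end{IEEEproof}

\section{Optimal Ensembles}
\label{sec:opt}
A \emph{profile} consists of a finite set of check classes $c$, numbers $m_c>0$, and a polynomial $P(y)=\sum_kP_k\prod_cy_c^{k_c}$ with nonnegative coefficients in which every $y_c$ occurs. It defines a multi-edge type ensemble for each large $\gamma$. A fraction $P_k/P(\mathbf 1)$ of the bits has $k_c$ edges to class $c$, for every $c$. The checks of class $c$ have degree $d_c=\lfloor\partial_cP(\mathbf 1)/(m_c\epsilon)\rfloor$, where $\partial_cP=\partial P/\partial y_c$. The sockets of each class are matched at random. The design rate satisfies
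\[
1-R\sim\frac{\epsilon}{\mathcal E},\qquad \mathcal E=\frac{P(\mathbf 1)}{\sum_cm_c}.
\]
We call $\mathcal E$ the \emph{efficiency}. Our task is to find decodable profiles with efficiency close to $A$.

\subsection{Scalar Recursion}
The scalar recursion of a profile starts from $y(0)=\mathbf 1$ and is given by
\begin{equation}\label{eq:rec}
z_c(t)=\partial_cP(y(t-1))/m_c,\qquad y_c(t)=\phi(z_c(t)).
\end{equation}

\begin{lemma}\label{lem:scalar}
Suppose that every monomial of $P$ has degree at least $\ell$, where $s(\ell-1)>1$, and that $y(t)\to0$ in (\ref{eq:rec}). Then for every sufficiently large $\gamma$, the error probability in density evolution under the flooding schedule tends to zero. For CMS this holds with suitable corrections.
\end{lemma}
\begin{IEEEproof}
For CMS, class $c$ uses $g(u)=\artanh\beta_{z_c(t)}(u)$, $u\ge0$, in the iterations $t\le t_0$, and $g(u)=u$ afterwards. We choose $t_0$ at the end. For all decoders, $g$ is then continuous and $0\le g(u)\le u$ for $u\ge0$.

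Let $U_c(t)$ be the output of class $c$ in iteration $t$, and put $\hat y_c(t)=\E e^{-U_c(t)}$. Its $d_c-1$ inputs are independent copies of $L+S$, where $\E e^{-S}=\partial_cP(\hat y(t-1))/\partial_cP(\mathbf 1)$. By (\ref{eq:dens}), their density $\ld a$ satisfies
\begin{equation}\label{eq:upper}
(d_c-1)\,\ld a(x)\le\tfrac12\hat z\,e^x,\qquad \hat z=\partial_cP(\hat y(t-1))/m_c .
\end{equation}

\emph{Step 1: a tail bound.} Let $M'$ be the least magnitude among $d_c-2$ given inputs. We claim that $\|M'\|_2\le K^t$, where $K$ depends only on the profile.

First consider the channel values $L_j$ of these inputs. For $u\le\sqrt\gamma$ we have $\prob(|L|\le u)\ge e^{-1/2}\epsilon\sinh u$. So for a constant $b>0$, the probability that $\min_j|L_j|>u$ is at most $e^{-b\sinh u}$ for $u\le\sqrt\gamma$, and at most $e^{-b\sinh\sqrt\gamma}\prob(|L|>u)$ for larger $u$. Hence $\|\min_j|L_j|\|_2$ is bounded uniformly in large $\gamma$. If $j^*$ minimizes $|L_j|$, then $M'\le|L_{j^*}|+|S_{j^*}|$, and $S_{j^*}$ has the law of $S$. It is a sum of boundedly many outputs of the previous iteration, each bounded in modulus by the corresponding $M'$. The claim follows by induction.

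The event $M<-u$ requires one input below $-u$ and all the others of magnitude above $u$. By (\ref{eq:upper}), $\prob(M<-u)\le\frac12\hat ze^{-u}\prob(M'>u)$. Integrating, we obtain for every $H\ge0$
\begin{equation}\label{eq:tail}
\E[e^{-M};\,M<-H]\le\tfrac12\hat z\,\big(\prob(M'>H)+\E(M'-H)^+\big).
\end{equation}

\emph{Step 2: a fixed number of iterations.} We show by induction that, as $\gamma\to\infty$, $U_c(t)$ converges in law to $g(M_z)$ with $z=z_c(t)$, and $\hat y_c(t)\to y_c(t)$. For CMS this is claimed for $t\le t_0$.

By the induction hypothesis, or because $S=0$ when $t=1$, $S$ converges in law and $e^{-S}$ is uniformly integrable. So (\ref{eq:dens}) gives $(d_c-1)\ld a(x)\to\frac z2e^x$. By (\ref{eq:upper}) and dominated convergence,
\[
(d_c-1)(1-p_i(u))\to z\sinh u,\qquad (d_c-1)(1-r_i(u))\to z\cosh u .
\]
Comparing (\ref{eq:law}) with (\ref{eq:Mz}) shows that $M$ converges in law to $M_z$. By Step 1, $e^{-U}\le\max(1,e^{-M})$ is uniformly integrable. This completes the induction.

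\emph{Step 3: all later iterations.} Choose $s'<s$ with $\nu=s'(\ell-1)>1$. When $g(x)=sx$, the bounds (\ref{eq:pos}), (\ref{eq:upper}) and (\ref{eq:tail}) give
\[
\hat y_c(t)\le\E e^{-s|M|}+\E[e^{-M};M<0]\le\frac{s}{s-s'}\,\hat z^{s'}+\tfrac12\hat z\,(1+K^t).
\]
Put $\hat Y(t)=\max_c\hat y_c(t)$. If $\hat Y(t-1)\le1$, then $\hat z=O(\hat Y(t-1)^{\ell-1})$, so $\hat Y(t)\le K_1^t\,\hat Y(t-1)^\nu$. The constant $K_1\ge1$ is independent of $\gamma$ and $t_0$. Choose $K_2$ with $K_2^{\nu-1}>K_1$, and put $v_t=K_2^t\hat Y(t)$. If $t_0$ is large, then $v_t\le v_{t-1}^\nu$ whenever $t>t_0$ and $v_{t-1}\le1$. It is therefore enough to have $v_{t_0}<1$.

By Lemma \ref{lem:phi}, $Y(t)=\max_cy_c(t)$ satisfies $Y(t)=O(Y(t-1)^\nu)$. Since it tends to zero, it does so doubly exponentially. Choose a large $t_0$ with $K_2^{t_0}Y(t_0)<1$. By Step 2, $v_{t_0}<1$ for all large $\gamma$. For these $\gamma$ we have $\hat Y(t)\to0$, and by Markov's inequality the error probability is eventually at most $\hat Y(t)^\ell$.
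\end{IEEEproof}

\subsection{Spatial Coupling}
We first solve the design problem with the monotone function $\bar\phi$ in place of $\phi$. For $0<A'<A$, consider the classes $1,\dots,J+W-1$, all with $m_c=1$, and
\begin{equation}\label{eq:sc}
P(y)=A'\sum_{j=1}^Jq_j^\ell,\qquad q_j=\frac1W\sum_{i=j}^{j+W-1}y_i .
\end{equation}
This is a coupled ensemble of bit degree $\ell$. Its efficiency $A'J/(J+W-1)$ tends to $A'$ as $J\to\infty$.

\begin{lemma}\label{lem:sc}
If $\ell$ is large enough, and then $W$ is large enough, the recursion (\ref{eq:rec}) for the profile (\ref{eq:sc}), with $\bar\phi$ in place of $\phi$, tends to zero for every $J$.
\end{lemma}
\begin{IEEEproof}
By monotonicity, the recursion is dominated by the one with $J=\infty$. In the latter, $y_i(t)$ is nonincreasing in $t$ and nondecreasing in $i$. Its limit satisfies
\[
y_i=\bar\phi(z_i),\qquad z_i=\frac{A'\ell}{W}\sum_{j=\max(1,\,i-W+1)}^{i}q_j^{\ell-1}.
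\]
Put $y_0=z_0=0$ and $y_\infty=\lim_iy_i$. We must show that $y_\infty=0$. Exchanging the order of summation gives
\[
\sum_{i\ge1}z_i(y_{i+1}-y_i)=A'\sum_{j\ge1}\ell q_j^{\ell-1}(q_{j+1}-q_j)\le A'\sum_{j\ge1}(q_{j+1}^\ell-q_j^\ell)\le A'.
\]
Since $0\le z_{i+1}-z_i\le A'\ell/W$, it follows that
\[
\int_0^{y_\infty}\bar\phi^{-1}\le\sum_{i\ge0}z_{i+1}(y_{i+1}-y_i)\le A'(1+\ell/W),
\]
where $\bar\phi^{-1}$ is the left-continuous inverse. As $\int_0^1\bar\phi^{-1}=A>A'$, there is a $y^*<1$, independent of $\ell$, such that $y_\infty\le y^*$ whenever $\ell/W$ is small enough. On the other hand, Lemma \ref{lem:phi} gives a constant $K$ with
\[
y_\infty=\bar\phi(A'\ell y_\infty^{\ell-1})\le K(A'\ell)^{s/2}\,y_\infty^{s(\ell-1)/2}.
\]
For large $\ell$ this has no solution in $(0,y^*]$.
\end{IEEEproof}

\subsection{Silencing Overloaded Checks}
For CMS we have $\phi=\bar\phi$, and the construction is complete. For $\mathrm{MS}(\alpha)$ we must deal with the checks for which $\phi(z)>1$. Since $\phi(z)=1+O(z^{-2})$, such a check becomes harmless when its load is made much larger. A few bits of high degree can supply this load and then withdraw it at the right time.

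\begin{lemma}\label{lem:silence}
Consider a profile of efficiency $\mathcal E$ whose monomials have degree at least $\ell$, where $s(\ell-1)>1$. Suppose that its recursion with $\bar\phi$ tends to zero. Then for every $\mathcal E'<\mathcal E$ there is a profile of efficiency at least $\mathcal E'$, with monomials of degree at least $\ell$, whose recursion with $\phi$ tends to zero.
\end{lemma}
\begin{IEEEproof}
Give each class a starting time $t_c\ge1$. The \emph{delayed recursion} sets $y_c(t)=1$ for $t<t_c$ and follows (\ref{eq:rec}) for $t\ge t_c$. Call it \emph{good} if $y(t)\to0$ and every class with $t_c>1$ has $y_c(t)<1$ for all $t\ge t_c$. The recursion with $\bar\phi$ is nonincreasing in $t$. It is therefore a good delayed recursion, with $t_c$ the first time at which $y_c(t)<1$.

We show how to reduce $\sum_c(t_c-1)$ by one, keeping the recursion good and losing arbitrarily little efficiency. Finitely many such steps prove the lemma.

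Take a class $c$ with $t_c=\tau>1$. Fix an integer $j\ge4/s$. Add a class $c'$ with an arbitrarily small fixed $m_{c'}$, and add to $P$ the monomial
\[
k^{-1/3}\,y_c^k\,y_{c'}^j .
\]
Set $t_c=1$ and $t_{c'}=\tau-1$, and let $k\to\infty$. The new monomial adds $k^{2/3}y_c^{k-1}y_{c'}^j/m_c$ to the load of $c$. It gives $c'$ the load $jk^{-1/3}y_c^ky_{c'}^{j-1}/m_{c'}$.

For $1\le t<\tau$ we have $y_{c'}(t-1)=1$. If $y_c(t-1)=1+O(k^{-4/3})$, then $y_c(t-1)^{k-1}\to1$, so $z_c(t)\ge k^{2/3}/(2m_c)$. Lemma \ref{lem:phi} then gives $y_c(t)=1+O(k^{-4/3})$. By induction this holds for all $t<\tau$.

For $t\ge\tau-1$, as long as $y_c^k$ has stayed bounded, the load of $c'$ is $O(k^{-1/3})$. So $y_{c'}(t)=O(k^{-s/4})$ by Lemma \ref{lem:phi}. From time $\tau$ on, the additional load of $c$ is then $O(k^{2/3-js/4})=O(k^{-1/3})$. By induction on $t$, every old coordinate converges, at each fixed time, to its value before the modification. In particular, for each fixed $t\ge\tau$ we have $y_c(t)<1$ when $k$ is large. This keeps $y_c^k$ bounded and closes the induction.

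It remains to control large $t$. If the largest coordinate $Y$ is at most $1/2$, then all loads are $O(Y^{\ell-1})$, uniformly in large $k$. By Lemma \ref{lem:phi} there is a $\delta\in(0,1/2)$, independent of $k$, such that once all classes have started, $Y(t)\le\delta$ implies $Y(t+1)\le Y(t)/2$. The old recursion is below $\delta/2$ at some fixed time after all starting times. For large $k$ the new one is below $\delta$ at that time, and so it is good.
\end{IEEEproof}

Lemmas \ref{lem:scalar}--\ref{lem:silence} give profiles with efficiency arbitrarily close to $A$ that are decoded under the flooding schedule for all large $\gamma$. Hence $\limsup_{\gamma\to\infty}(1-C_{\mathcal D})/\epsilon\le1/A$. Together with Theorem \ref{thm:conv} and (\ref{eq:shannon}), this proves Theorem \ref{thm:main} apart from the inequality $\kappa>1$, which is part of the next lemma.

\section{Evaluation of the Gap}
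\label{sec:res}
\begin{lemma}\label{lem:eval}
For plain MS,
\begin{equation}\label{eq:Ams}
A=\max_{z>0}\int_0^\infty\left(e^{-z\sinh u}-e^{-z\cosh u}\right)du .
\end{equation}
For CMS,
\begin{equation}\label{eq:Acms}
A=\sum_{k\ge1}b_kI_k,\qquad b_k=\frac{\binom{2k}{k}}{(2k-1)4^k},\qquad I_k=\int_0^{\pi/2}\frac{\cos^{2k}\theta\;d\theta}{(2k-(2k-1)\cos\theta)^2}.
\end{equation}
For all the decoders of Theorem \ref{thm:main}, $A<\Ash$.
\end{lemma}
\begin{IEEEproof}
For $\mathrm{MS}(\alpha)$, integration by parts and (\ref{eq:Mz}) give
\begin{equation}\label{eq:phis}
1-\phi(z)=s\int_0^\infty\left(\cosh(su)\,e^{-z\cosh u}-\sinh(su)\,e^{-z\sinh u}\right)du .
\end{equation}
This is negative for large $z$. As $\bar\phi$ is nondecreasing, the set $\{\phi<1\}$ is an interval $[0,z^*)$, and $A=\max_z\int_0^z(1-\phi)$. For $s=1$, (\ref{eq:phis}) is the derivative of the integral in (\ref{eq:Ams}). That integral lies between $0$ and $z$, so it vanishes as $z\to0$. This proves (\ref{eq:Ams}).

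For CMS, use $1-\sqrt{1-x}=\sum_kb_kx^k$ and
\[
\int_0^\infty\E\beta_z(|M_z|)^{2k}\,dz=\int_0^\infty\frac{\cosh u\,\tanh^{2k}u}{(\sinh u+2ke^{-u})^2}\,du=I_k ,
\]
where we substituted $\tanh u=\cos\theta$. This proves (\ref{eq:Acms}).

Given the magnitudes of all the Poisson points $x_i$, the sign of $M_z$ has mean $\prod_i\tanh|x_i|$. By Jensen's inequality,
\[
\E\beta_z(|M_z|)^{2k}\le\E\prod_i\tanh^{2k}|x_i|=e^{-z\mu_k},\qquad
\mu_k=\int_0^\infty(1-\tanh^{2k}u)\cosh u\,du=\frac{\pi k}{4^k}\binom{2k}{k}.
\]
So $I_k\le1/\mu_k$. The inequality is strict for $k=1$, since $I_1=\frac\pi2+\frac23-\frac{8\pi}{9\sqrt3}<0.626<\frac2\pi$. Therefore
\[
A<\sum_{k\ge1}\frac{b_k}{\mu_k}=\sum_{k\ge1}\frac1{\pi k(2k-1)}=\Ash .
\]
By (\ref{eq:cost}), the area of $\mathrm{MS}(\alpha)$ is at most that of CMS.
\end{IEEEproof}

The product $\prod_i\tanh|x_i|$ is what a BP check computes. The last sum thus shows that $\Ash$ is the area of the BP rule. Table \ref{tab} gives rounded values obtained from (\ref{eq:Ams})--(\ref{eq:phis}).

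\begin{table}[h]
\centering
\caption{Area, redundancy ratio and additional $E_b/N_0$ (linear scale) in the high-rate limit}
\label{tab}
\begin{tabular}{lcccc}
\hline
Decoder & $z^*$ & $A$ & $\kappa$ & $\ln\kappa$\\
\hline
Plain MS & 1.36 & 0.344 & 1.284 & 0.250\\
$\mathrm{MS}(1.25)$ & 1.81 & 0.392 & 1.126 & 0.118\\
$\mathrm{MS}(1.5)$ & 2.15 & 0.403 & 1.095 & 0.090\\
CMS & $\infty$ & 0.433 & 1.020 & 0.020\\
Shannon limit & -- & 0.441 & 1 & 0\\
\hline
\end{tabular}
\end{table}

The table separates two causes of the gap. Keeping only the sign and the least magnitude costs about $2\%$ in redundancy, and no attenuating correction recovers this. The rest of the $28\%$ lost by plain MS comes from treating that magnitude as a true reliability.

Formula (\ref{eq:Ams}) also has a direct interpretation. Measured in log-likelihood, the transmitted word is worse than the vector of hard decisions by $2\E(-L)^+\sim\epsilon$ per bit. The integral in (\ref{eq:Ams}) equals $2\E(-M_z)^+$, the mean cost of satisfying one check by flipping, when necessary, its least reliable input. The condition $n\epsilon\le mA$ says that the checks must together account for the whole cost of the transmitted word. For MS, this balance of costs takes the place of Shannon's balance of entropies.

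Theorem \ref{thm:main} is a limit statement, but it can be compared informally with \cite{BRU}. At rate $0.9$ the Shannon limit is $E_b/N_0\approx2.09$. Adding $\ln\kappa$ gives gaps of $0.49$ dB for plain MS and $0.24$ dB for $\alpha=1.25$. The gaps found in \cite{BRU} at this rate are $0.4$ dB and $0.2$ dB.

\section{Conclusion}
\label{sec:concl}
We determined the high-SNR asymptotics of the best rate that plain, scaled and corrected MS decoding attain in density evolution on the AWGN channel. The result covers all graphs without punctured bits, with a subexponential bound on the average degree in the scaled case. In this setting a gap to capacity is inherent at every sufficiently high SNR, and its limiting size is given by the area above the transfer function of a single check.

Our optimal ensembles are spatially coupled. For the standard $(\lambda,\rho)$ ensembles of \cite{BRU} we have shown only that the limiting redundancy ratio is at least $\kappa$, and their exact constant may be larger. We do not know whether punctured bits can lower $\kappa$, or whether the degree bound for scaled MS is necessary. The exact value of $C_{\mathcal D}(\gamma)$ at a fixed SNR also remains open.

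\appendix
\begin{lemma}\label{lem:chi}
For $\mathrm{MS}(\alpha)$, if $\chi_z(u)<1$ then $\chi_z'(u)\le0$. Consequently $\chi_z$ is nonincreasing on $[u,\infty)$.
\end{lemma}
\begin{IEEEproof}
As $\chi_z(0)=1$, we have $u>0$. Since $\omega_z'=-\omega_z\ln\omega_z$, we can write $\chi_z'(u)=G(\omega_z(u))\sinh su$, where
\[
G(\omega)=s-s\,\omega\tanh u\coth su-\omega\sech^2u+\omega\ln\omega\,\tanh u .
\]
For fixed $u$, the function $G$ is convex, and $G(1)\le0$ because $s\le1$. The condition $\chi_z(u)<1$ is equivalent to $\beta_z(u)>\tanh(su/2)$, that is, to $\omega_z(u)>e^{-f(u)}$ with
\[
f(u)=\ln\frac{\tanh u}{\tanh(su/2)}=\ln(1+\sech u)+\int_s^1\frac{u}{\sinh tu}\,dt .
\]
By convexity it suffices to show that $G(e^{-f(u)})\le0$. Substitution gives
\[
G(e^{-f(u)})=-\big(f'(u)+f(u)\big)\tanh(su/2),
\]
so we need $e^uf(u)$ to be nondecreasing. For $0<t\le1$, the function $ue^u/\sinh tu=2e^{(1-t)u}\,u/(1-e^{-2tu})$ is increasing. For the remaining term put $x=\sech u$. The derivative of $e^u\ln(1+x)$ is
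\[
e^u\left(\ln(1+x)-\frac{x\tanh u}{1+x}\right)\ge0 .
\]
\end{IEEEproof}

The last lemma is a weakened form of the inequalities observed empirically in \cite{BRU}. Its check node step follows Lemma 2 of that paper.

\begin{lemma}\label{lem:over}
Under plain MS decoding on the AWGN channel, the density $\ld a$ of every bit-to-check message on a computation tree satisfies $e^{-2u}\ld a(-u)\le\ld a(u)\le e^{2u}\ld a(-u)$ for $u\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal K$ be the convex cone of integrable functions $f\ge0$ such that, for $u\ge0$, $f(-u)$ is nonincreasing and $f(u)\ge f(-u)$. These are exactly the sums of an even unimodal function and a nonnegative function supported on $[0,\infty)$. The convolution of two even unimodal functions is even and unimodal \cite{Wintner}. A right shift of an even unimodal function lies in $\mathcal K$. Convolution also preserves support in $[0,\infty)$. Hence $\mathcal K$ is closed under convolution.

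Call a density $\ld a$ \emph{tame} if both $e^x\ld a(x)$ and $e^x\ld a(-x)$ lie in $\mathcal K$. Integrability is automatic, because messages on a finite tree have all exponential moments. So tameness means that $\ld a$ satisfies the inequalities of the lemma and that both functions $e^{-u}\ld a(\pm u)$ are nonincreasing for $u\ge0$.

The channel density is tame, since the two functions in the definition are multiples of Gaussian densities with means $2\gamma$ and $0$. Reflection and multiplication by $e^x$ commute with convolution. Bit nodes therefore preserve tameness, where messages that are still zero are omitted. If $X$ and $Y$ are independent with tame densities $\ld a$ and $\ld b$, the check output has density
\[
\ld c(\pm u)=\ld a(\pm u)\prob(Y>u)+\ld a(\mp u)\prob(Y<-u)+\ld b(\pm u)\prob(X>u)+\ld b(\mp u)\prob(X<-u).
\]
The four probabilities are nonnegative and nonincreasing in $u$, so $\ld c$ inherits both properties term by term. Checks with more inputs are handled two inputs at a time.
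\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Wiberg} N. Wiberg, \emph{Codes and Decoding on General Graphs}, Ph.D. thesis, Link\"oping University, 1996.
\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{BRU} K. Bhattad, V. Rathi, and R. Urbanke, ``Degree optimization and stability condition for the min-sum decoder,'' arXiv:0705.1345, 2007.
\bibitem{Chen} J. Chen and M. Fossorier, ``Density evolution for two improved BP-based decoding algorithms of LDPC codes,'' \emph{IEEE Commun. Lett.}, vol. 6, 2002.
\bibitem{AKtB} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
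\bibitem{WS} G. Wiechman and I. Sason, ``On the parity-check density and achievable rates of LDPC codes,'' arXiv:cs/0505078, 2005.
\bibitem{CTS} N. Chisnevski, I. Tal, and S. Shamai, ``An analytical study of the min-sum approximation for polar codes,'' arXiv:2501.13092, 2025.
\bibitem{ZP} F. Zhang and H. D. Pfister, ``On the iterative decoding of high-rate LDPC codes with applications in compressed sensing,'' arXiv:0903.2232, 2009.
\bibitem{JPN} Y.-Y. Jian, H. D. Pfister, and K. R. Narayanan, ``Approaching capacity at high rates with iterative hard-decision decoding,'' arXiv:1202.6095, 2012.
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Wave} S. Kudekar, T. Richardson, and R. Urbanke, ``Wave-like solutions of general 1-D spatially coupled systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
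\bibitem{LS} G. Lechner and J. Sayir, ``Improved sum-min decoding of LDPC codes,'' in \emph{Proc. ISITA}, 2004.
\bibitem{MCT} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{Anastasopoulos} A. Anastasopoulos, ``A comparison between the sum-product and the min-sum iterative detection algorithms based on density evolution,'' in \emph{Proc. IEEE GLOBECOM}, 2001.
\bibitem{Wintner} A. Wintner, \emph{Asymptotic Distributions and Infinite Convolutions}. Edwards Brothers, 1938.
\end{thebibliography}

\end{document}
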